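# THE SMALLEST CONVEX REGIONS COVERING ALL PRIMITIVE SETS, AND THE PRODUCTS WITH A SIMPLEX THAT ARE SYMPLECTIC BALLS

Claude

*Autonomous unpublished manuscript*

## Introduction

Hansen [7] has used primitive sets on a regular grid to approximate the solution of a concave programming problem. He remarks that on too coarse a grid his algorithm may stop without giving any weight to a feasible point. As we shall see, this cannot happen if the feasible region contains a translate of every primitive set. We call such a region a cover and ask which covers have the least volume.

We give two answers, valid in every dimension. The smallest covers are, up to translation, the Voronoi cells of weighted graphs and their limits. They are also exactly the convex bodies of volume one whose Lagrangian product with the standard simplex has an interior symplectomorphic to a ball. The construction of this symplectomorphism is the main part of the paper.

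Ostrover, Ramos and Sepe [9] asked which Lagrangian products are symplectic balls. Their paper reviews the known case of a cube and a simplex. It also proves that the Voronoi cell of the root lattice $A_d$ and a suitable simplex give a ball up to arbitrarily small rescaling, and exactly a ball when $d=2$. Balitskiy [4] showed that a permutohedron and a simplex give equality in Viterbo's volume–capacity inequality, and asked whether their product is a ball. Conjecture 1.5 of [9] makes the corresponding prediction for all five three-dimensional parallelohedra. Planar products and their covering problems are studied in [5, 11]. Our result answers Balitskiy's question affirmatively, proves the conjecture, and settles the question of [9] whenever one factor is a simplex and the other is a convex body.

The construction builds on the removal of families of rays from a symplectic manifold, due to Stratmann and to Karshon and Tang (see [8]). The new step is to let the Voronoi cell depend on the momentum, so that its walls can be removed one coordinate at a time.

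## The Concept of a Cover

Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$, let $e_0=-(e_1+\dots+e_d)$, and let $I=\{0,\dots,d\}$. For $S\subset I$ write $e_S=\sum_{i\in S}e_i$. Every vector is given a zeroth coordinate equal to $0$.

By Theorem 1 of [7], an affine change of coordinates carries Hansen's grid into $\mathbb Z^d$, with $d=n-1$, and his primitive sets into the following sets.

**Definition:** A *primitive set* is the vertex set of a closed lattice polygon whose steps are $e_0,\dots,e_d$ in some order. A *cover* is a compact convex set containing a translate of every primitive set.

The primitive sets span the simplices of the Freudenthal–Kuhn triangulation. A compact convex set $K$ is a cover exactly when it contains points $c_\pi$, one for each ordering $\pi$ of $I$, such that
$$c_{\pi'}=c_\pi+e_i\quad\text{if $\pi'$ is obtained by moving the first element $i$ of $\pi$ to the end.}\tag{1}$$

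**Theorem 1.** *If the feasible region is a cover, Hansen's algorithm terminates with positive weight on a feasible point. Every cover $K$ has volume at least $1$. If the volume is $1$, the translates of $K$ by $\mathbb Z^d$ have disjoint interiors.*

*Proof.* In the notation of [7], termination with no weight on feasible points gives
$$u+\sum_j x_j\bigl(\mathbf 1-\nabla f_{k(j)}(z^j)\bigr)=\mathbf 1,\qquad u\ge0,\ x\ge0 .$$
Here $f_{k(j)}(z^j)>0$, and $u_i>0$ only if some vector of the final primitive set has a negative $i$th coordinate. Let $t$, with coordinate sum zero, translate this set into the feasible region. Then $t_i>0$ whenever $u_i>0$, and $\nabla f_{k(j)}(z^j)\cdot t<0$ by convexity. Multiplying the equation by $t$ gives a positive number on the left and zero on the right, which is impossible.

The same argument shows that a cover $K$ contains a lattice point. Suppose that it does not. Send each $v\in\mathbb Z^d$ to the closest point $\kappa(v)$ of $K$, and extend $\kappa$ affinely over the triangulation. A fixed point of $\kappa$ gives a convex combination $\sum\lambda_v(v-\kappa(v))=0$ over a primitive set. If $t$ translates this set into $K$, then $(v-\kappa(v))\cdot t<0$ for each of its members, a contradiction.

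This applies to every translate of $K$. Hence $K+\mathbb Z^d=\mathbb R^d$, and the assertions about volume follow. ∎

Call a symmetric matrix $L$ *obtuse* if its *weights* $w_{ij}=-e_i\cdot Le_j$, for distinct $i,j\in I$, are non-negative. Call it *strictly obtuse* if they are positive. In either case
$$q\cdot Lq=\sum_{i<j}w_{ij}(q_i-q_j)^2 .$$
The kernel of $L$ is spanned by the vectors $e_S$, with $S$ a component of the graph of positive weights. For positive definite $L$ the Voronoi cell
$$K_L=\{q:\ q\cdot Lv\le\tfrac12\,v\cdot Lv\ \text{ for all }v\in\mathbb Z^d\}$$
has volume $1$. For obtuse $L$ these are the cells of the lattices of Voronoi's first kind [6]. They are covers, since the points defined by
$$c_\pi\cdot Lv=\tfrac12\sum_{i\text{ before }j\text{ in }\pi}w_{ij}(v_j-v_i)\qquad\text{for all }v\tag{2}$$
lie in $K_L$ and satisfy (1).

Let $\mathcal K$ be the set of Hausdorff limits of the cells $K_L$ with $L$ strictly obtuse. Its members are origin-symmetric covers of volume $1$. Such covers contain a fixed ball and are therefore uniformly bounded.

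Finally put $|p|=\sum p_j$ and $\Delta=\{p\ge0:|p|\le1\}$. Products $K\times\Delta$ carry the form $\sum dp_j\wedge dq_j$. Let $B(c)=\{z\in\mathbb C^d:\pi\sum|z_j|^2<c\}$, and let $c_{\rm EHZ}$ be the Ekeland–Hofer–Zehnder capacity.

**Theorem 2.** *For a convex body $K\subset\mathbb R^d$ of volume $1$ the following are equivalent.*

1. *$K$ is a cover.*
2. *$K$ is a translate of a member of $\mathcal K$.*
3. *$\operatorname{int}K\times\operatorname{int}\Delta$ is symplectomorphic to $B(1)$.*
4. *$c_{\rm EHZ}(K\times\Delta)=1$, which is the case of equality in Viterbo's inequality.*

Any Lagrangian product of a convex body and a simplex can be given this normalization by an affine symplectic map and a dilation.

Two implications follow from a known formula [1, 2, 10]. Give an edge $\xi$ the length $\max_{p\in\Delta}p\cdot\xi$. Then $c=c_{\rm EHZ}(K\times\Delta)$ is the least length of a closed polygon that cannot be translated into $\operatorname{int}K$. A primitive polygon traversed backwards has length $1$, so $K/c$ is a cover. Thus 4 implies 1, and Theorem 1 gives $c\le1$. Since 3 gives $c\ge1$ by monotonicity, 3 implies 4.

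The next section proves that 1 implies 2. The three sections after it prove that 2 implies 3.

## The Covers of Least Volume

Let $K$ be a cover of volume $1$. We shall show by induction on $d$ that there are obtuse matrices $L_1,\dots,L_m$ such that, after a translation,
$$K=\{q:\ q\cdot L_lv\le\tfrac12\,v\cdot L_lv\ \text{ for all } l \text{ and all }v\in W_{l-1}\cap\mathbb Z^d\}.\tag{3}$$
Here $W_0=\mathbb R^d$ and $W_l=\ker(L_1+\dots+L_l)$.

This suffices. Take $L^\varepsilon=\sum\varepsilon^lL_l+\varepsilon^{m+1}L_*$ with $L_*$ strictly obtuse. For $v\in W_{l-1}$ we have $\varepsilon^{-l}L^\varepsilon v\to L_lv$ as $\varepsilon\to0$. Any limit of the cells $K_{L^\varepsilon}$ therefore lies in $K$. It has volume $1$, so it equals $K$.

Choose points $c_\pi\in K$ satisfying (1). Their convex hull is a cover, so it equals $K$. Each $e_i$ belongs to $K-K$, and by Theorem 1 it lies on the boundary. Hence there is $a_i\ne0$ such that $a_i\cdot e_i$ is the width of $K$ in the direction $a_i$. Since $e_i+e_j\in K-K$, we have $a_i\cdot e_j\le0$ for $j\ne i$.

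Draw an arrow from $i$ to $j$ if $a_i\cdot e_j<0$, and let $C$ be a strongly connected component that no arrow leaves. It has at least two elements, because $\sum_ja_i\cdot e_j=0$. By the Perron–Frobenius theorem we may multiply the $a_i$ by positive numbers so that $\sum_{i\in C}a_i=0$.

If $\pi$ begins with $i$, then $c_\pi$ and $c_\pi+e_i$ both lie in $K$, so $a_i\cdot c_\pi=\min_K a_i$. By (1) it follows that, for every $\pi$,
$$a_i\cdot c_\pi=\min_Ka_i-\sum_{j\text{ before }i}a_i\cdot e_j.\tag{4}$$
Sum (4) over $i\in C$, and compare two orderings that differ by exchanging adjacent elements $i,j\in C$. We obtain $a_i\cdot e_j=a_j\cdot e_i$. Thus $a_i=L_1e_i$ for $i\in C$, where $L_1$ is obtuse and has all its positive weights inside $C$.

Put $W=\ker L_1$. The lattice in $W$ is generated by $e_C$ and the $e_j$ with $j\notin C$. The quotient lattice in $\mathbb R^d/W$ is generated by the images of the $e_i$ with $i\in C$. Both systems of generators sum to zero, so our definitions apply in both spaces. We normalize volumes by these lattices.

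Let $K_1$ be the Voronoi cell of $L_1$ in $\mathbb R^d/W$. By (4), after a translation of $K$, the $c_\pi$ project to the points (2) for $K_1$. By Theorem 1 these points have convex hull $K_1$. Hence $K$ projects onto $K_1$. We distinguish two cases.

**Case 1.** $C=I$. Then $K=K_{L_1}$, and (3) holds. This includes $d=1$.

**Case 2.** $C\ne I$. Fix an ordering of $C$, and consider those $\pi$ in which $C$ occurs consecutively in this order. The corresponding $c_\pi$ lie in one fibre of the projection, and they satisfy (1) for the generators of $W$. Thus the fibre of $K$ over each vertex of $K_1$ is a cover. Minkowski convex combinations of covers are covers, so every fibre is a cover and has volume at least $1$.

Since $K$ and $K_1$ have volume $1$, all fibres over $\operatorname{int}K_1$ have volume exactly $1$. By the equality case of the Brunn–Minkowski inequality they are translates of one cover $K'\subset W$. By convexity the translation depends affinely on the base point. There is therefore a linear projection $\Pi$ onto $W$ with
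$$K=\{q:\ q+W\in K_1,\ \Pi q\in K'\}.$$

By induction, after a translation along $W$, the body $K'$ has the form (3) with matrices $L'_2,\dots,L'_m$. It remains to extend each $L_l'$ to an obtuse $L_l$ satisfying
$$q\cdot L_lv=\Pi q\cdot L'_lv\qquad(q\in\mathbb R^d,\ v\in W_{l-1}).\tag{5}$$

The space $W_{l-1}$ is spanned by the vectors $e_S$ for the blocks $S$ of a partition of $I$. One block contains $C$, and it may be omitted because the $e_S$ sum to zero. For any other block put $a(q)=\Pi q\cdot L_l'e_S$. Then $|a|\le a(e_S)/2$ on $K$. For $k\in C$ we have $e_S+e_k\in K-K$, so $a(e_k)\le0$. Moreover
$$-\sum_{k\in C}a(e_k)=\sum_{j\in S}w'_{Cj},$$
where $w'$ denotes the weights of $L'_l$.

We may therefore choose a non-negative array $(w_{kj})_{k\in C,\,j\in S}$ with row sums $-a(e_k)$ and column sums $w'_{Cj}$. Do this for every such block. Keep the weights $w'$ outside $C$, and use zero weights inside $C$. The resulting $L_l$ satisfies (5) for $q\in W$ and for $q=e_k$ with $k\in C$, hence for all $q$. This proves (3). ∎

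## A Voronoi Cell that Depends on the Momentum

We use the symplectic coordinates
$$z_j=\sqrt{p_j/\pi}\;e^{2\pi iq_j},\tag{6}$$
in which $B(c)$ is given by $|p|<c$. A Hamiltonian $H$ generates the flow $\dot p=H_q$, $\dot q=-H_p$. The derivative of a function $F$ along this flow is $\{F,H\}=F_p\cdot H_q-F_q\cdot H_p$. We use the same bracket for two covectors at a point.

For $K\in\mathcal K$, (6) identifies $\operatorname{int}K\times\operatorname{int}\Delta$ with an open subset of $B(1)$. We want to push compact subsets of the ball into it. We shall first do this for a variable cell.

Fix a strictly obtuse $L$. For $s\ge0$ put $E=\operatorname{diag}(s)$ and
$$A_s=(L+E)^{-1}L,\qquad L_s=EA_s=E-E(L+E)^{-1}E.$$
For $s>0$ this is $L_s=(L^{-1}+E^{-1})^{-1}$. Thus $L_s\le L$ and $L_s\le E$ as quadratic forms, and $L_s\to L$ when all $s_j\to\infty$.

The matrix $L+E$ is positive definite with negative off-diagonal entries, so its inverse has positive entries. Hence, on the support of $s$, the matrix $L_s$ has negative off-diagonal entries and positive row sums. It is thus strictly obtuse there. Its other rows and columns vanish.

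For $v\in\mathbb Z^d$ put
$$\phi_v=\tfrac12(q-v)\cdot L_s(q-v),\qquad y^v=A_s(q-v),\qquad \phi=\min_v\phi_v.$$
Differentiation gives
$$\frac{\partial\phi_v}{\partial q_j}=s_jy^v_j,\qquad \frac{\partial\phi_v}{\partial s_j}=\tfrac12(y_j^v)^2.\tag{7}$$

Call $v$ *nearest* if $\phi_v=\phi$. Comparison with $v\pm e_j$ then gives $|s_jy^v_j|\le\frac12\min(s_j,L_{jj})$. Since $q-v=y^v+L^{-1}Ey^v$, the coordinates of $q-v$ on the support of $s$ are bounded independently of $q$ and $s$. The other coordinates of $v$ are immaterial, and we may choose them within $1$ of those of $q$. Along a convergent sequence $(q,s)$ we may therefore pass to a subsequence on which chosen nearest points are constant. They are then nearest in the limit.

The next lemma is a standard property of obtuse forms; compare [6].

**Lemma 1.** *Consider only the coordinates in the support of $s$.*

*(a) Two distinct nearest points differ by $\pm e_S$ with $0\notin S$.*

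*(b) If $u$ is nearest to $q$ and $u'$ is nearest to $q+te_k$, with $t>0$, then $u'_k-u_k\ge u'_j-u_j$ for all $j$, including $j=0$.*

*Proof.* Let $u$ and $u'$ be nearest to $q$ and $q'$, with $\xi=u'-u\ne0$. Let $S$ be the set of indices, $0$ being allowed, at which $\xi$ is largest. Comparing $u$ with $u+e_S$ and $u'$ with $u'-e_S$ gives
$$e_S\cdot L_s(q'-q)\ \ge\ e_S\cdot L_s(\xi-e_S)=\sum_{i\in S,\,j\notin S}w_{ij}(\xi_i-\xi_j-1)\ \ge0,$$
where the $w_{ij}>0$ are the weights of $L_s$. If $q'=q$, then $\xi=e_S$. Passing to the complement when $0\in S$ gives (a). If $q'=q+te_k$, the left side would be negative for $k\notin S$, which gives (b). ∎

For $\Lambda>0$ and $\sigma\in[0,1]^d$ we now set
$$s_j=\Lambda(p_j+\sigma_j)^{2/3}.\tag{8}$$
The exponent serves two purposes when $\sigma_j=0$. It makes $s_j$ a $C^1$ function of $z_j$ with zero gradient at the origin, and it keeps $1/s_j$ integrable in $p_j$.

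**Definition:** The set $\Sigma_k(\sigma)\subset\mathbb C^d$ consists of the points with $z_i=0$ for some $i\le k$, together with the points having a representation (6) at which two nearest points differ in one of the first $k$ coordinates.

By the remark on subsequences, $\{(z,\sigma):z\in\Sigma_k(\sigma)\}$ is closed. The set $\Sigma_0$ is empty, and the complement of $\Sigma_d(\sigma)$ is identified by (6) with
$$X(\sigma)=\{(q,p):\ p>0,\ q\in\operatorname{int}K_{L_{s(p)}}\}.$$

## The Removal of One Wall

In this section $k$ is fixed, $\sigma_k>0$, and $\sigma_j=0$ for $j>k$.

By Lemma 1(b), the $k$th coordinate of a nearest point is non-decreasing in $q_k$. It increases by $1$ when $q_k$ does. Hence there is a unique value $q_k=\theta$ at which both $0$ and $1$ occur, and the $k$th coordinate is ambiguous exactly when $q_k\equiv\theta \pmod 1$. The function $\theta$ is continuous in $s$ and in the remaining $q_j$. It is periodic in these $q_j$, and independent of $q_j$ when $s_j=0$.

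At $q_k=\theta$, call $(v,v')$ a *pair* if both points are nearest, $v_k=0$ and $v_k'=1$. By Lemma 1(a) we may take $v'-v=e_S$, where $k\in S$ and $S$ lies in the support of $s$. Then
$$\nabla_q(\phi_v-\phi_{v'})=L_se_S,\qquad 0<(L_s\mathbf 1)_k\le(L_se_S)_k\le L_{kk}.\tag{9}$$
Thus $\theta$ is locally a continuous selection from finitely many smooth functions of $(q,s)$, obtained by solving the equations $\phi_v=\phi_{v'}$. It is therefore locally Lipschitz in these variables. Almost everywhere, $d(q_k-\theta)$ equals
$$\frac{d\phi_v-d\phi_{v'}}{(L_se_S)_k}\tag{10}$$
for a pair, evaluated at $q_k=\theta$.

We now use $q_k$, $p_k$ and the $z_j$ with $j\ne k$ as coordinates, on the domain where $p_k>-\sigma_k$ and $z_1,\dots,z_{k-1}\ne0$. For $j>k$ and nearest $v$, (7) and (8) show that the gradient of $\phi_v$ in $z_j$ is $O(|z_j|^{1/3})$. So $\phi$ and $\theta$ are locally Lipschitz on this whole domain.

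Consider a point at which $J=\{j>k:z_j=0\}$ is not empty. There we let $d\phi_v$ mean the differential of the smooth function $\tilde\phi_v$ obtained by replacing $s_j$ with $0$ for $j\in J$. When $J$ is empty we put $\tilde\phi_v=\phi_v$. With this convention, limits of differentials of nearest points are differentials of nearest points. If $v$ is nearest at the given point, then near that point
$$\phi\le\tilde\phi_v+O(|z_J|^{4/3}),\tag{11}$$
with equality at the point itself.

The generalized gradient of a locally Lipschitz function is the convex hull of the limits of its gradients, any null set being disregarded. At each point of $\{q_k=\theta\}$, every element of the generalized gradient of $q_k-\theta$ is thus a convex combination of the covectors (10).

**Definition:** A *characteristic* is a Lipschitz curve in $\{q_k=\theta,\ p_k\ge0\}$ whose velocity is almost everywhere the Hamiltonian vector of an element of this generalized gradient. A point is *clean* if all its nearest points agree in the first $k-1$ coordinates.

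Along a characteristic $\dot p_k=1$. We shall use the convergence theorem for differential inclusions [3, §1.4] in two forms. Uniform limits of solutions in a compact set are solutions. So are uniform limits of the trajectories obtained by mollifying the Hamiltonian, with errors in velocity tending to zero.

**Lemma 2.** *A characteristic that ends at a clean point is clean throughout. Along it $|p|$ increases and $p_1,\dots,p_{k-1}$ do not increase.*

*Proof.* Cleanness is an open condition. If the first assertion fails, there is a last time $a$ at which the characteristic $x(t)$ is not clean. Lift $q_1,\dots,q_{k-1}$ continuously. For $t>a$ the first $k-1$ coordinates of the nearest points are constant, and we may take them to be zero. At $x(a)$ there is a nearest point $u$ for which they are not all zero.

Let $U=\tilde\phi_u$, formed at $x(a)$, and put $h(t)=U(x(t))-\phi(x(t))$. By (11),
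$$h(a)=0,\qquad h(t)\ge-O\bigl((t-a)^{4/3}\bigr).\tag{12}$$
We shall contradict this by bounding $h'$ above by a negative constant.

For almost every $t$, the velocity is the Hamiltonian vector of $\mu(\alpha-\alpha')$, where $\mu\ge1/L_{kk}$ by (9). Here
$$\alpha=\sum\lambda_v\,d\phi_v,\qquad \alpha'=\sum\lambda'_{v'}\,d\phi_{v'}$$
are convex combinations over nearest points with $v_k=0$ and $v'_k=1$ respectively. Wherever $x$ and $\phi\circ x$ are differentiable, (11) shows that $(\phi\circ x)'=d\phi_v(\dot x)$ for every nearest $v$. Hence $(\phi\circ x)'=\alpha(\dot x)$, and
$$h'=\mu\{dU-\alpha,\alpha-\alpha'\}
=\mu\sum_{v,v'}\lambda_v\lambda'_{v'}\bigl(\{U,\phi_v\}+\{\phi_v,\phi_{v'}\}+\{\phi_{v'},U\}\bigr).$$

As $t\downarrow a$, every limit of the expression in parentheses is its value at $x(a)$ for a pair whose first $k-1$ coordinates vanish. By (7) this value is
$$\tfrac12\sum_{j:\,s_j>0}s_j\frac{ds_j}{dp_j}\,(y^u_j-y^v_j)(y^v_j-y^{v'}_j)(y^u_j-y^{v'}_j).\tag{13}$$

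We determine the sign of (13), considering only coordinates in the support of $s$. We have $v'=v+e_S$, and $u$ differs from both points in a coordinate where they agree. By Lemma 1(a), either $u=v'+e_T$ or $u=v-e_T$, with $T$ non-empty and disjoint from $S$. In both cases the product of the three differences in (13) is
$$(A_se_S)_j\,(A_se_T)_j\,(A_se_{S\cup T})_j.$$
Now $(A_se_S)_j=(L_se_S)_j/s_j$ is positive for $j\in S$ and negative otherwise, and likewise for the other two sets. The signs are therefore $(+,-,+)$ for $j\in S$, $(-,+,+)$ for $j\in T$, and $(-,-,-)$ for all other $j$. Every term of (13) is negative.

There are finitely many pairs at $x(a)$. So $h'$ is at most a negative constant for almost all $t$ slightly larger than $a$, contrary to (12).

Finally, $\dot p$ is a positive combination of vectors $L_se_S$, whose coordinate sums are positive. At a clean point $S$ contains no $i<k$, so $(L_se_S)_i<0$ for these $i$. ∎

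**Theorem 3.** *Let $\sigma_k>0$, let $\sigma_j=0$ for $j>k$, and let $c\le1$. Put $M=B(c)\setminus\Sigma_{k-1}(\sigma)$ and $Z=M\cap\Sigma_k(\sigma)$. Any compact $C\subset M$ can be moved into $M\setminus Z$ by a Hamiltonian diffeomorphism with compact support in any prescribed neighbourhood of $Z$ in $M$.*

*Proof.* Put $\zeta=z_ke^{-2\pi i\theta}$. Then $Z$ is the part of $M$ where $\zeta$ is real and non-negative.

Let $P\subset\mathbb C^d$ be the union of the characteristics that end in $C$, including those of duration zero. By Lemma 2 they stay in a compact part of our coordinate domain, so they are uniformly Lipschitz. The Arzelà–Ascoli theorem and the convergence theorem show that $P$ is compact.

We claim that $P\subset Z$. By Lemma 2 its points lie in $B(c)$ and are clean at $q_k=\theta$. When $z_k=0$ we must also check the other values of $q_k$. Let $(v,v')$ be a pair at $q$, and let $u$ be nearest to $q-te_k$ with $0<t<1$. Apply Lemma 1(b) first to $v'-e_k$ and $u$, and then to $u$ and $v$. This gives $u_k=0$ and $v_i\le u_i\le v'_i$ for $i<k$. Since $v_i=v_i'$, the claim follows.

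Choose a smooth $\chi\ge0$ that equals $1$ near $P$ and has compact support in the prescribed neighbourhood. Let $\theta_m\to\theta$ be mollifications, still independent of $q_k$, and write
$$z_ke^{-2\pi i\theta_m}=b_m+if_m.$$
These functions are smooth near the support of $\chi$, with uniformly bounded gradients. Since $\{p_k,q_k-\theta_m\}=1$, we have $\{b_m,f_m\}=1$. We claim that for some $m$ the time-one map of $\chi f_m$ moves $Z$ off $C$. Its inverse is then the required diffeomorphism.

Otherwise there are trajectories $x_m$ with $x_m(0)\in Z$ and $x_m(1)\in C$. They lie in the support of $\chi$, since $C\cap Z\subset P$. A subsequence converges uniformly to a curve $x$. Along $x_m$,
$$\dot f_m=f_m\{f_m,\chi\},\qquad \dot b_m=\chi+f_m\{b_m,\chi\}.$$
The initial values of $f_m$ tend to zero, so $f_m(x_m(t))\to0$ uniformly by Gronwall's inequality. Consequently
$$\zeta(x(t))=\zeta(x(0))+\int_0^t\chi(x(\tau))\,d\tau\ \ge0.$$
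Thus $x$ lies in $Z$, and $x(1)\in P$.

Let $(t_0,1]\subset(0,1]$ be the largest interval of this form on which $x$ lies in the interior of $\{\chi=1\}$. There $|z_k|=\zeta$ is positive and grows at unit speed. We have
$$f_m=\sqrt{p_k/\pi}\,\sin2\pi(q_k-\theta_m),$$
and along $x_m$ the sine tends to zero while the cosine tends to one. By the convergence theorem, $x$ is a characteristic on this interval after reparametrization by $p_k$. So it lies in $P$, and $x(t_0)\in P$ because $P$ is closed. This forces $t_0=0$. But then $|z_k|\ge1$ at $x(1)$, which is impossible in $B(1)$. ∎

## The Construction of the Symplectomorphism

Let $K\in\mathcal K$, and regard $X=\operatorname{int}K\times\operatorname{int}\Delta$ as a subset of $B(1)$.

**Lemma 3.** *For compact sets $F\subset X$ and $C\subset B(1)$ there is a symplectomorphism of $B(1)$ that fixes $F$ pointwise and maps $C$ into $X$.*

*Proof.* We may assume that $F\subset C\subset B(c)$ with $c<1$. Choose $\lambda\in(c,1)$ close to $1$. Then choose a strictly obtuse $L$ with $\lambda K_L\subset K\subset\lambda^{-1}K_L$, and then a large $\Lambda$. Since $L_s\to L$ uniformly on $F$ as $\Lambda\to\infty$, we may suppose that $F\subset X(\sigma)$ for all $\sigma\in[0,1]^d$.

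Start with $\sigma=0$, and take $k=1,\dots,d$ in turn. The current image of $C$ misses $\Sigma_{k-1}(\sigma)$. By closedness it still does so when $\sigma_k$ is raised to a sufficiently small positive value. Theorem 3 then moves it off $\Sigma_k(\sigma)$, inside $B(c)$ and without moving $F$. After $d$ steps $C$ has been moved into $X(\sigma)\cap B(c)$.

We next return from the variable cell to $K_L$. Put
$$r(p)=\operatorname{diag}(1/s_j),\qquad \rho_j(p)=\int_0^{p_j}\frac{d\xi}{\Lambda(\xi+\sigma_j)^{2/3}}.$$
For $p\in\Delta$ we have $0\le\rho_j\le3/\Lambda$. So the coordinates of $L\rho$ are bounded in absolute value by a number $\eta=O(1/\Lambda)$ that does not depend on $\sigma$. We take $\Lambda$ to have been so large that $c+2d\eta<\lambda$. For $0\le t\le1$ consider the Hamiltonian $V_t(p)\cdot q$, where
$$V_t(p)=\bigl(\mathrm{Id}+(1-t)Lr(p)\bigr)^{-1}\bigl(L\rho(p)+\eta\mathbf 1\bigr).$$

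The matrix being inverted has non-positive off-diagonal entries and column sums at least $1$. Its inverse is therefore non-negative, with column sums at most $1$. Along the flow $\dot p=V_t(p)$, no $p_j$ decreases, and $|p|$ increases by at most $2d\eta$.

The vector $Y=L^{-1}p+(1-t)\rho(p)$ moves with the constant velocity $\eta L^{-1}\mathbf 1$. The flow preserves $q\cdot dp$, and
$$q\cdot dp=(L^tq)\cdot dY,\qquad\text{where } L^t=\bigl(L^{-1}+(1-t)r(p)\bigr)^{-1}.$$
Hence $L^tq$ is constant along each trajectory. On the other hand $L^t$ increases as a quadratic form, because $(1-t)r(p)$ decreases. The inequalities
$$v\cdot L^tq<\tfrac12\,v\cdot L^tv\qquad(0\ne v\in\mathbb Z^d)$$
are therefore preserved. So $q$ remains inside a Voronoi cell that depends only on $t$ and $p$, and no two points are identified by (6).

We thus have an isotopy of symplectic embeddings of $X(\sigma)\cap B(c)$ into $B(\lambda)$. It begins with the inclusion and ends in $\operatorname{int}K_L\times\operatorname{int}\Delta$. Continue it by $(q,p)\mapsto(\nu q,p/\nu)$, with $\nu$ decreasing from $1$ to $\lambda$. This part is also Hamiltonian, stays in $\operatorname{int}K_L\times\operatorname{int}\Delta$, and ends in $X$. Cutting off the Hamiltonians near the moving image of $C$, we obtain a symplectomorphism $\Phi$ of $B(1)$ with $\Phi(C)\subset X$.

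The last two isotopies move $F$ arbitrarily little if $\lambda$ is close to $1$ and $\Lambda$ is large, uniformly in $\sigma$. So we may suppose that $F$ stays in $X$ throughout. Cutting off the same Hamiltonians near the moving image of $F$ gives a symplectomorphism $\Psi$, compactly supported in $X$, that agrees with $\Phi$ on $F$. The map $\Psi^{-1}\Phi$ has the required properties. ∎

To complete the argument, take increasing compact exhaustions $C_m$ of $B(1)$ and $F_m$ of $X$. Lemma 3 gives a symplectomorphism $\Phi_1$ of $B(1)$ with $\Phi_1(C_1)\subset X$. Given $\Phi_m$, obtain $\Phi_{m+1}$ by following it with a map from Lemma 3 that fixes $F_m\cup\Phi_m(C_m)$ and sends $\Phi_m(C_{m+1})$ into $X$.

The sequence is eventually constant on each compact set, so its limit is a symplectic embedding of $B(1)$ into $X$. The image contains every $F_m$, because $\Phi_m$ is onto $B(1)$ and all later corrections fix $F_m$. The limit is therefore a symplectomorphism onto $X$. This proves Theorem 2. ∎

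## A Numerical Example

Let $d=2$ and let all three weights equal $1$. Then $K_L$ is the hexagon with vertices
$$\pm(\tfrac23,\tfrac13),\qquad\pm(\tfrac13,\tfrac23),\qquad\pm(-\tfrac13,\tfrac13).$$
For $s_1=s_2=s$ the weights of $L_s$ satisfy $w_{01}=w_{02}$ and $w_{12}/w_{01}=s/(3+s)$. The variable cell thus passes from the square to the hexagon as $s$ grows.

In general, let $L$ be obtuse with a connected graph, and let $\delta_i$ be the functional $q\mapsto q_i$. Then
$$LK_L=\sum_{i<j}w_{ij}\,[-\tfrac12,\tfrac12]\,(\delta_i-\delta_j).$$
Indeed, this zonotope lies in $LK_L$ and contains the points $Lc_\pi$ of (2), whose convex hull is $LK_L$. Equal weights on the complete graph give the permutohedron of [4]. For $d=3$ the connected graphs give the following bodies.

| Graph on four vertices | Smallest cover | Facets |
|---|---|---|
| Tree | Parallelepiped | 6 |
| Triangle with a pendant edge | Hexagonal prism | 8 |
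| Four-cycle | Rhombic dodecahedron | 12 |
| Complete graph less one edge | Elongated dodecahedron | 12 |
| Complete graph | Truncated octahedron | 14 |

For all positive weights on the edges, the product of each body with $\Delta$ has an interior symplectomorphic to a ball. This proves Conjecture 1.5 of [9], with a symplectomorphism in place of equivalence up to rescaling.

*Some observations on the grid.* Being a cover is sufficient for Hansen's algorithm to give weight to a feasible point, but it is not necessary for a particular position of the region. For the shapes in $\mathcal K$ it is the exact threshold when all positions are allowed. Any smaller homothetic copy has volume less than $1$, so some translate of it contains no grid point.
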